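# Arrival and Departure Times Alone Make Streaming Restless Bandits PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a streaming bandit, partially observed two-state arms join and leave at their own times, and a planner pulls a few of them at each step. Mate et al. (AAMAS 2022) gave fast index heuristics for this model. We show that these cannot be improved to efficient exact algorithms, under standard complexity assumptions, even when the arms differ only in their arrival and departure times. Our results are as follows. (1) For each horizon $L$ we give one explicit arm that satisfies the model's natural constraints and is forward threshold optimal. When copies of it all depart together, the myopic policy is optimal. (2) When departure times may differ, planning for copies of this arm is PSPACE-complete, with $L$ in unary. This holds for every fixed budget, with all times known in advance and every arm starting in the same known state. It is already PSPACE-hard to resolve an additive gap of $L^{-4}$. (3) Unless PSPACE = MA, even unlimited precomputation cannot always produce a polynomial-size policy that loses at most $T^{1-\nu}$ over a horizon $T$, for any fixed $\nu>0$.

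**Keywords:** Restless Multi-Armed Bandits; Streaming Bandits; Finite Horizon; Computational Complexity

## 1 Introduction

A health worker who follows a cohort of patients can contact only a few of them each day. Restless multi-armed bandits (RMABs) are a standard model for this choice. Each patient is an arm that moves between an adherent and a non-adherent state, and a call both reveals the state and tends to improve it [2]. Because real cohorts turn over, Mate, Biswas, Siebenbrunner, Ghosh and Tambe [1] introduced *streaming* RMABs (S-RMABs), in which each arm has an arrival time and a finite lifetime. They showed that the Whittle index decays just before departure, and used this to design fast interpolated indices.

Their experiments measure performance against a slower index policy, which leaves open whether an efficient algorithm could attain the true optimum. The classical PSPACE-hardness of RMABs [4] does not settle this, since it relies on arms with large, purpose-built state spaces. A streaming arm has two hidden states and four transition probabilities. One might expect at least the homogeneous case to be tractable, because several models with identical two-state arms are solved by a myopic rule [6, 7].

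Our **contribution** is to show that the homogeneous case is already PSPACE-complete. In our instances, all arms share the same transition probabilities, which depend only on the horizon, and all are known to be in the bad state on arrival. An instance is therefore just a list of time intervals. If the intervals share their right endpoint, the myopic policy is optimal (Theorem 1). For general intervals, computing the optimal value to inverse-polynomial accuracy is PSPACE-hard (Theorem 2). The hardness thus comes from unequal residual lifetimes, the feature that the algorithms of [1] were designed to handle.

## 2 Related work

Whittle [3] introduced RMABs and their index heuristic, and Papadimitriou and Tsitsiklis [4] proved the general problem PSPACE-hard. The reduction in [1] embeds streaming bandits in general RMABs, so it transfers no hardness to the streaming model. Ghosh et al. [9] show that the Whittle policy can be far from optimal on indexable instances, which is a limitation of that particular policy.

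Several positive results are known for structured arms. Guha, Munagala and Shi [5] give a $(2+\epsilon)$-approximation for heterogeneous two-state channels under average reward. Ahmad et al. [6] and Iannello et al. [7] prove myopic optimality for classes of identical two-state arms in a fixed population. Our Theorem 1 is a simple result of this kind, included to locate the source of hardness. Zayas-Cabán et al. [8] allow arrivals and departures of arms with common dynamics, and obtain asymptotic optimality. Scheduling jobs with decaying values is NP-hard [10], but there each job has its own value function and service time. We know of no earlier hardness result for identical two-state arms with identical initial states.

The closest proof is that of Papadimitriou, Pollner, Saberi and Wajc [11], who reduce stochastic satisfiability [12] to online stochastic matching. We borrow their device of testing each clause with small probability. Like them, we use formulas whose random variables occur with only one sign, a restriction that goes back to Condon et al. [13]. Their reduction is free to specify a graph, weights and arrival probabilities. None of these is part of our input, and our main work is to produce all three from a deterministic list of intervals.

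## 3 Streaming bandits

We use the model of [1]. Time runs over $1,\dots,T$. Arm $i$ is present from its arrival $r_i$ through its departure $d_i$. The list of intervals $[r_i,d_i]$, which we call the *calendar*, is known to the planner. A present arm is in the bad state $0$ or the good state $1$, and earns reward equal to its state.

At each step the planner pulls at most $k$ present arms. A pulled arm reveals its current state and then moves according to $P^a$. The other arms move unobserved according to $P^p$. Transitions are independent across arms. The *natural constraints* are

$$P^a_{01}>P^p_{01},\qquad P^a_{11}>P^p_{11},\qquad P^a_{11}>P^a_{01},\qquad P^p_{11}>P^p_{01}.$$

We write $\mathrm{OPT}$ for the largest expected total reward. Horizons are encoded in unary.

It is convenient to track the belief $x=1-b$ that an arm is *bad*. Put

$$\lambda=P^p_{11}-P^p_{01},\qquad \theta=P^a_{11}-P^a_{01}.$$

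A passive step sends $x$ to $\tau(x)=P^p_{10}+\lambda x$. A pull sends it to $x^+=P^a_{00}$ with probability $x$, and to $x^-=P^a_{10}$ otherwise. Note that $x^+-x^-=\theta$. The myopic index is

$$\Delta b=\tau(x)-x\,x^+-(1-x)\,x^-,$$

and the myopic policy pulls the $k$ present arms with the largest such indices.

**Definition 1.** For an integer $L\ge 6$, let $\kappa=1/L$ and $\varepsilon=\kappa^4$. The *standard arm* $\mathcal P_L$ is known to be bad on arrival and has

$$P^p_{01}=\kappa(1-2\varepsilon),\qquad P^p_{11}=1-2\kappa\varepsilon,\qquad P^a_{01}=1-3\varepsilon,\qquad P^a_{11}=1.$$

This arm satisfies the natural constraints. It has $\lambda=1-\kappa$ and $\theta=3\varepsilon\le\lambda(1-\lambda)$, and the fixed point of $\tau$ is $2\varepsilon$.

## 4 Methodology

Subsection 4.1 shows that standard arms are easy to schedule when they depart together. Subsection 4.2 computes what each pull is worth. First pulls are worth much more than later ones, so their schedule will be forced, and the computation will take place in the second pulls. Subsection 4.3 describes a hard game of placing jobs at sites. Subsection 4.4 shows how two dates make an arm behave like a job. Subsection 4.5 builds the calendar, and Subsection 4.6 proves the main theorem.

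### 4.1 Common departure times

**Theorem 1.** *Suppose all arms share transition probabilities that satisfy the natural constraints and $\theta\le\lambda(1-\lambda)$.*

*(a) If all arms depart at the same time, the myopic policy is optimal, for any arrivals and any budget.*

*(b) For a single arm with any passive subsidy, a forward threshold rule (pull when $b$ is below a threshold) is optimal at every residual lifetime. The same holds over a discounted infinite horizon.*

*Proof.* (a) Let $K_t$ be the least expected number of bad arm-steps from time $t$ onward, as a function of the beliefs of the present arms. It is symmetric in these beliefs. We claim that it is concave in each one, with difference quotients in $I=[1,1/(1-\lambda)]$.

At the departure time, $K_t=\sum_i x_i$. At an earlier time, fix the set of pulled arms. By induction, the cost is concave in an unpulled coordinate, with quotients in $1+\lambda I\subseteq I$. It is affine in a pulled coordinate, with slope in $1+\theta I\subseteq I$. Minimizing over the set of pulled arms preserves the claim.

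Concavity, monotonicity and $\Delta b\ge0$ imply that an additional pull never hurts. Now take two arms with beliefs $x\ge x'$, exactly one of which is to be pulled, and fix the other actions. Let $H$ be the expected value of $K_{t+1}$ as a function of the next beliefs of these two arms. It is symmetric. The cost of pulling $x'$ minus the cost of pulling $x$ is

$$
\begin{aligned}
&x'\big[H(x^+,\tau x)-H(x^+,\tau x')\big]+(1-x')\big[H(x^-,\tau x)-H(x^-,\tau x')\big]\\
&\quad-(x-x')\big[H(x^+,\tau x')-H(x^-,\tau x')\big]\ \ge\ (x-x')\Big(\lambda-\frac{\theta}{1-\lambda}\Big)\ \ge\ 0 .
\end{aligned}
$$

So it is optimal to pull the arms with the largest $x$. These have the largest myopic indices, since $\Delta b$ has slope $\lambda-\theta>0$ in $x$.

(b) With a subsidy and a discount factor $\beta\le1$, the same induction keeps the quotients of the single-arm cost $K$ in $I$. Up to a constant, the passive cost minus the active cost is

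$$\beta\big[K(\tau x)-xK(x^+)-(1-x)K(x^-)\big].$$

Its quotients are at least $\beta(\lambda-\theta/(1-\lambda))\ge0$, which gives a forward threshold. For $\beta<1$ the bounds pass to the infinite-horizon limit. ∎

By part (b), standard arms satisfy the threshold hypothesis under which [1] applies Whittle indices.

### 4.2 The gain of a pull

Define the *gain* of pulling an arm at time $t$ as

$$\Delta b\cdot\frac{1-\lambda^{d-t}}{1-\lambda},$$

where $d$ is its departure time and $\Delta b$ is its current myopic index.

**Lemma 1.** *The expected reward of any policy is $R_0$ plus the expected total gain of its pulls, where $R_0$ is the expected reward of never pulling.*

*Proof.* For one arm with states $s_t$,

$$\mathbb E s_{t+1}=P^p_{01}+\lambda\,\mathbb E s_t+\mathbb E\big[\mathbf 1\{\text{pulled at }t\}\,\Delta b\big].$$

Unroll this recursion, and sum over times and arms. ∎

From now on all arms are standard and $T=L$. Then $\Delta b=\tau(x)-3\varepsilon x=2\kappa\varepsilon+(\lambda-3\varepsilon)x$.

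**First pulls.** An arm that arrived at $r$ and has never been pulled has belief $2\varepsilon+(1-2\varepsilon)\lambda^{t-r}$. This decreases in $t$ and is at least $\lambda^{t-r}$. The gain $f(t)$ of its first pull is therefore deterministic, with $f(d)=0$ and

$$f(t)-f(t+1)\ \ge\ (\lambda-3\varepsilon)\,\lambda^{t+1-r}\lambda^{d-t-1}\ \ge\ \tfrac34\lambda^L\ \ge\ \tfrac14\qquad(r\le t<d).\tag{1}$$

**Repeat pulls.** After its first pull, an arm always has $x\le3\varepsilon$. Hence a repeat pull gains at most $3\sigma$, where $\sigma=\varepsilon/\kappa=\kappa^3$. Suppose the previous pull was at time $t'$. If it observed the bad state, then $\tau(x)=\varepsilon(2+\lambda^{t-t'})$ at time $t$, so

$$\text{gain}/\sigma=(2+\lambda^{t-t'})(1-\lambda^{d-t})+O(\varepsilon).\tag{2}$$

If it observed the good state, then $\tau(x)=2\varepsilon(1-\lambda^{t-t'})$, so

$$\text{gain}/\sigma\le 2(1-\lambda^{t}).\tag{3}$$

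### 4.3 A placement game

We use one external result.

**Fact 1** (Shamir [14]; see [15, Chapter 8]). *Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$.*

A *stochastic formula* is a list of $M$ clauses over ordered Boolean variables. Each clause has three literals, with repetition allowed. The variables are set in order and in public, each either by the planner or by a fair coin of nature. Let $\mathrm{val}$ be the least expected number of false clauses that the planner can achieve.

**Lemma 2.** *Given a stochastic formula in which nature's variables occur only negated, and a number $B$, it is PSPACE-hard to distinguish $\mathrm{val}\le B$ from $\mathrm{val}\ge B+\frac12$.*

*Proof.* Encode the verifier of Fact 1 as a 3-CNF formula. The planner sets the prover's bits and, at the end, the auxiliary variables. On yes-inputs she can always satisfy the formula. On no-inputs every strategy fails with probability at least $1/2$.

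Now hand each variable $X$ of nature to the planner, and insert a new variable $R$ of nature just before it. Add the clause $\neg X$ and two copies of $X\vee\neg R$. Exactly $R+\mathbf 1\{X\ne R\}$ of these three clauses are false. Let $B$ be half the number of new variables.

On a yes-input, copying every $R$ gives $\mathrm{val}\le B$. On a no-input, with probability at least $1/2$ either some $X$ differs from its $R$ or an original clause is false. Hence $\mathrm{val}\ge B+\frac12$. ∎

Fix such a formula and let $\rho=1/(2M^2)$. We create *sites* $1,\dots,n$, arranged in five consecutive layers.

- Layer 1 has one site for each variable, in order, followed by a site $C_0$ for each clause $C$.
- For $i=1,2,3$, layer $i+1$ has two adjacent sites $C'_i,C_i$ for each clause $C$.
- Layer 5 has one site for each literal, called its *hub*.

The sites of nature's variables and the sites $C_0$ are *coin sites*. They show heads independently, with probability $\pi=1/2$ and $\pi=\rho$ respectively. All other sites are *ordinary*. The ordinary sites $C_3$ are *toll sites*.

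We also create *jobs*, each with a set of allowed sites.

- Each literal of a planner's variable has a job, and so does the negation of each variable of nature. This job is allowed at the variable's site and at the literal's hub.
- A clause $C=l_1\vee l_2\vee l_3$ has six jobs. For $i=1,2,3$, *relay* $i$ is allowed at $C_{i-1},C'_i,C_i$, and *exit* $i$ is allowed at $C'_i$ and at the hub of $l_i$.

Every allowed set has the form $\{u,v,w\}$, where $w\in\{v,v+1\}$ and $v$ lies in a later layer than $u$. At most two jobs have the same first site $u$. Each coin site is allowed for exactly one job.

A *placement* sends each job to an allowed site, so that an ordinary site receives at most one job and a site showing heads receives none. Its *cost* is the number of occupied toll sites.

A placement induces a truth assignment. A variable of nature is true if its site shows heads. A planner's variable $X$ is true if the job of the literal $X$ is at the site of $X$. Let $\Phi$ be the number of clauses that are false and whose coin shows heads.

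**Lemma 3.** *(a) Every placement has cost at least $\Phi$.*

*(b) Every strategy for the formula is induced by an online placement, in which the choice at each site depends only on the coins up to and including that site. Its cost is at most $\Phi+\binom h2$, where $h$ is the number of clause coins showing heads.*

*Proof.* (a) The hub of each false literal occurring in the formula is occupied by that literal's job. So if $C$ is false, exit $i$ occupies $C'_i$ for every $i$. If $C_0$ also shows heads, relay 1 must take $C_1$. Then relay 2 must take $C_2$, and relay 3 must take the toll site $C_3$.

(b) Place the jobs of true literals at their variables' sites, and the jobs of false literals at their hubs. If a clause's coin shows tails, place its six jobs at their first sites.

Consider the first clause whose coin shows heads. If it has a true literal $l_i$, send the relays before $i$ to their last sites, relay $i$ to $C'_i$, and exit $i$ to the free hub of $l_i$. Its other jobs take their first sites, and it pays no toll.

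For every remaining clause with heads, send the relays to their last sites and the exits to their first sites. The total cost is at most $\Phi+\max(h-1,0)\le\Phi+\binom h2$. ∎

### 4.4 Encoding a job by two dates

We measure time on the decreasing scale $z(t)=z_0\lambda^t$. With $z=z(t)$, $\alpha=z(t')$ and $\omega=z(d)$, the main term of (2) is

$$g(z;\alpha,\omega)=\Big(2+\frac z\alpha\Big)\Big(1-\frac\omega z\Big)=2-\frac\omega\alpha+\frac z\alpha-\frac{2\omega}z .$$

As in the dual of an assignment problem, we compare gains with a price, namely

$$c(z)=4z-z^2-2.$$

Let $\ell(j)$ be the layer of site $j$, with $\ell(0)=1$. Set

$$\eta=\frac1{100n^2},\qquad z_j=1+(2n-j)\,\eta^{\ell(j)}\quad(0\le j\le n),\qquad \delta=\eta^5,\qquad\gamma=\frac{\delta^3}2 .$$

Then $1<z_j\le1.01$ and $z_{j-1}-z_j\ge\eta^{\ell(j)}\ge\delta$. Site $j$ will occur when $z(t)\approx z_j$.

**Lemma 4.** *(a) For each job with allowed set $\{u,v,w\}$, there are $\alpha\in[z_u+\delta,\ z_{u-1}-\delta/2]$, $\omega\in[0.5,0.7]$ and $y\ge0.4$ with the following property. The quantity $g(z_j;\alpha,\omega)-c(z_j)$ equals $y$ at the allowed sites, and is at most $y-\gamma$ at every other site $j\ge u$.*

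*(b) For each site $j$ and each "surplus" $s\in[0,2\gamma]$, there is $\omega\in[0.5,0.7]$ with the following property. The quantity $g(z_{j'};z_j,\omega)-c(z_{j'})$ equals $s$ for $j'=j$, and is at most $-\gamma$ for $j'>j$.*

*Proof.* (a) Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $z_u,z_v,z_w$. Put

$$\alpha=\frac1{4-e_1},\qquad\omega=\frac{e_3}2,\qquad y=4-e_2-\frac\omega\alpha .$$

Expanding both sides verifies that

$$g(z;\alpha,\omega)-c(z)=y-\frac{(z_u-z)(z_v-z)(z_w-z)}{z}.\tag{4}$$

The fraction vanishes at the allowed sites. At any other site $j>u$, its first factor is at least $\delta$. The other two factors have the same sign, because no site lies strictly between $v$ and $w$. So the fraction is at least $\delta^3/2=\gamma$.

To locate $\alpha$, write $\ell=\ell(u)$ and $\zeta=e_1-3$, so that $\alpha=1/(1-\zeta)$. Since $v$ and $w$ lie in later layers than $u$,

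$$2\delta\le\zeta-(z_u-1)\le4n\eta^{\ell+1},\qquad \zeta\le3n\eta^\ell .$$

Using $1+\zeta\le\alpha\le1+\zeta+2\zeta^2$, we obtain

$$z_u+2\delta\ \le\ \alpha\ \le\ z_u+(4n\eta+18n^2\eta)\,\eta^\ell\ \le\ z_u+\tfrac14\eta^\ell\ \le\ z_{u-1}-\tfrac12\delta .$$

Finally, $0.5\le\omega\le1.01^3/2$ and $y\ge4-3(1.01)^2-1.01^3/2>0.4$.

(b) Take $\omega=z_j\big(1-(c(z_j)+s)/3\big)$, so that $g(z_j;z_j,\omega)=c(z_j)+s$. Since $1\le c(z_j)+s\le1.05$, we have $0.65z_j\le\omega\le0.7$. On $[1,z_j]$,

$$\frac{\partial g}{\partial z}=\frac1{z_j}+\frac{2\omega}{z^2}\ge\frac{2.3}{1.01}>2.25,\qquad c'(z)\le2 .$$

At each later site, therefore, $g-c\le2\gamma-\delta/4\le-\gamma$. ∎

By (4), a job would prefer the sites before $u$ to its allowed sites. The spacing of the layers prevents this, because the arrival time that produces the required curve falls just after site $u-1$.

### 4.5 Proposed reduction

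Let $k=1$ and $L=n^{c_0}$, where $c_0$ is a sufficiently large absolute constant. The notation $O^*(\cdot)$ hides factors bounded by a polynomial in $n$ that does not depend on $c_0$. Let $t(\xi)$ be the first step at which $z(t)\le\xi$.

The calendar is built as follows.

1. **Ordinary site $j$.** One *filler* arm arrives at $t(z_j)$. The next step is declared *open*. The filler has surplus $\gamma/M$ if $j$ is a toll site, and surplus $0$ otherwise.
2. **Coin site $j$ with heads probability $\pi$.** Let $J$ be the least positive integer with $\lambda^{\binom J2}\le\pi$.
   - Starting at $t(z_j)$, $F=\lceil\kappa^{-1/4}\rceil$ fillers of surplus $0$ arrive, one per step.
   - At the next step, a *batch* of $J$ arms of surplus $2\gamma$ arrives all at once. This step and the following $J-1$ steps form the batch's *intake*.
   - The $J$ steps after the intake are declared open.
3. **Departures.** Each filler and batch arm departs at $t(\omega)$, where $\omega$ is given by Lemma 4(b) for its site and surplus.
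4. **Jobs.** Each job has one arm, with $\alpha$ and $\omega$ from Lemma 4(a). It arrives at $t(\alpha)$, or one step later if another job has taken that step. It departs at $t(\omega)$.
5. **Blockers.** At each step $t<L$ that is not yet an arrival, intake or open step, a *blocker* arm arrives. It departs at $t+1$.

We have $J=O^*(\kappa^{-1/2})$. Thus $z(t)=z_j+O^*(\kappa^{1/2})$ throughout the steps used for site $j$, and this error is much smaller than $\delta$. So the sites occupy disjoint periods in the correct order, and each job arrives between the periods of sites $u-1$ and $u$. Since $z(L)<0.5$, all arms other than blockers depart after the last site and by time $L$. The calendar is computable in polynomial time.

Call a policy *prompt* if it pulls every batch arm during its intake and every other arm on arrival. Such policies exist, so there are at most $L$ arms. They all collect the same total gain $\Gamma$ from first pulls. Their repeat pulls occur only at open steps, apart from a possible pull of zero gain at time $L$, which we ignore.

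**Lemma 5.** *Some optimal policy is prompt and pulls the arms of each batch in a fixed order during the intake.*

*Proof.* Count an arm that is never pulled as first pulled at its departure. In any run, the $i$th first pull of a batch occurs no earlier than the $i$th step of its intake. Any other arm is first pulled no earlier than its arrival. So by (1), once a run fails to be prompt, its first pulls total at most $\Gamma-\frac14$.

All repeat pulls together gain at most $3\sigma L=3\kappa^2<\frac14$. Switching to a prompt continuation at the first failure is therefore an improvement. Finally, the unpulled arms of a batch are interchangeable, so their order can be fixed. ∎

We consider only such policies from now on. Every job and filler is then observed bad at its first pull. A batch arm, however, may recover by itself while it waits, and this supplies the coins.

Call a batch arm *live* if its first pull observes the bad state. Say that a coin site *shows heads* if all $J$ of its batch arms are live. In that case their second pulls would use all $J$ open steps. Otherwise at least one open step is spare.

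**Lemma 6.** *The observations during an intake are independent of the preceding history. The site shows heads with probability $\pi+O^*(\kappa^{1/2})$. The number $D$ of its batch arms that are not live satisfies $\mathbb E\max(D-F,0)=O^*(\kappa^{1/4})$.*

*Proof.* The arm that waits $i$ steps is live with probability in $[\lambda^i,\lambda^i+2\varepsilon]$, independently of the other batch arms and of the past. So heads has probability $\lambda^{\binom J2}+O(J\varepsilon)$, and $\pi\lambda^{J}\le\lambda^{\binom J2}\le\pi$ by the choice of $J$.

The variable $D$ is a sum of independent indicators, with mean at most $\kappa\binom J2=O^*(1)$. Hence $\mathbb E\max(D-F,0)\le\mathbb ED^2/F=O^*(\kappa^{1/4})$. ∎

We next assign a price $c_t$ to each open step. The *net gain* of a pull at that step is $\text{gain}/\sigma-c_t$.

**Lemma 7.** *One can compute in polynomial time prices $c_t\in[0.9,1.1]$, and numbers $y_i\ge\gamma$ for the job and batch arms, such that net gains at an open step of site $j$ are as follows.*

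1. *The second pull of job $i$ has net gain $y_i+O^*(\kappa^{1/2})$ if $j$ is allowed for it, and at most $y_i-\gamma+O^*(\kappa^{1/2})$ otherwise.*
2. *The second pull of a filler of site $j$ has net gain equal to its surplus plus $O^*(\kappa^{1/2})$.*
3. *The second pull of a live batch arm $i$ of site $j$ has net gain $y_i+O^*(\kappa)$.*
4. *Every other pull has negative net gain, provided that no earlier repeat pull has observed the bad state.*

*Proof.* At an ordinary site put $c_t=c(z_j)$.

At a coin site, let $\omega'$ be the value of $z$ at the batch's departure. Let $\alpha_i$ be its value at the first pull of batch arm $i$. Put

$$c_t=c(z_j)+g(z(t);z_j,\omega')-g(z_j;z_j,\omega'),\qquad y_i=g(z_j;\alpha_i,\omega')-c(z_j).$$

The formula for $g$ gives the exact identity

$$g(z(t);\alpha_i,\omega')-c_t=y_i+(z(t)-z_j)\Big(\frac1{\alpha_i}-\frac1{z_j}\Big).$$

Both factors in the last term are $O^*(\kappa^{1/2})$. Together with (2), this proves item 3.

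The function $g$ is Lipschitz on $[\frac13,2]^3$. For every second pull of a job, filler or live batch arm, its three arguments are within $O^*(\kappa^{1/2})$ of those used in Lemma 4. Likewise $c_t=c(z_j)+O^*(\kappa^{1/2})$, and $y_i=2\gamma+O^*(\kappa^{1/2})$ for batch arms. For jobs, take $y_i$ from Lemma 4(a). Items 1 and 2 now follow from Lemma 4.

Item 4 has three cases.

- The second pull of a filler or live batch arm from an earlier site has net gain at most $-\gamma+O^*(\kappa^{1/2})<0$.
- A repeat pull of a blocker has gain zero.
- Any other arm was last observed good. Since $\lambda^t\ge0.98$ at open steps, (3) bounds its gain by $0.04\sigma$. ∎

### 4.6 Complexity analysis

**Theorem 2.** *Fix a budget $k\ge1$. Consider S-RMABs with horizon $L$, given in unary, and at most $kL$ arms, all copies of $\mathcal P_L$. Given the calendar and a rational number $A$, deciding whether $\mathrm{OPT}\ge A$ is PSPACE-complete. It is PSPACE-hard even to distinguish $\mathrm{OPT}\ge A$ from $\mathrm{OPT}\le A-L^{-4}$.*

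*Proof.* **Membership.** Evaluate the tree of actions and observations depth first. At each node, use the optimal conditional reward multiplied by the probability of the observations leading there. These values combine by sums and maxima. They share a denominator of polynomial bit length, so polynomial space suffices.

**Setup for hardness.** Let $k=1$, and build the calendar of Subsection 4.5 from a formula given by Lemma 2. Let $Z$ be the total gain of the repeat pulls divided by $\sigma$. By Lemmas 1 and 5,

$$\mathrm{OPT}=R_0+\Gamma+\sigma\max\mathbb EZ,$$

where the maximum is over prompt policies. Define

$$Y=\sum_{t\text{ open}}c_t+\sum_{\text{jobs }i}y_i+\sum_{\text{live batch arms }i}y_i+\gamma .$$

The final $\gamma$ is the total surplus of the $M$ toll fillers. The number $\mathbb EY$ is the same for all prompt policies and is computable in polynomial time.

There are $O^*(\kappa^{-1/4})$ jobs and fillers, and $O^*(\kappa^{-1/2})$ batch arms. Each has at most one second pull. So the error terms in items 1–3 of Lemma 7 total $O^*(\kappa^{1/4})$ in any run.

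**Upper bound.** Fix a prompt policy. In every run, declare a planner's variable $X$ true if the job of the literal $X$ is pulled at the open step of the site of $X$. Declare a variable of nature true if its site shows heads. This defines $\Phi\le M$ as in Subsection 4.3.

Suppose first that no repeat pull observes the bad state. We claim that

$$Z\le Y-\frac\gamma M\,\Phi+O^*(\kappa^{1/4}).\tag{5}$$

Since prices are positive, $Z$ is at most the sum of all prices plus the sum of all net gains. Compare this with $Y$ term by term, using Lemma 7.

- If some job does not get its second pull at an allowed site, at least $\gamma$ is lost. The same is true if some live batch arm does not get its second pull at its own site. In both cases (5) holds because $\Phi\le M$.
- Otherwise the second pulls of the jobs form a placement. Indeed, an ordinary site has one open step, and at a site showing heads the batch uses every open step. By Lemma 3(a), jobs occupy at least $\Phi$ toll sites. Each of these forfeits its filler's surplus $\gamma/M$, which gives (5).

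A repeat pull observes the bad state with conditional probability at most $3\varepsilon$. So the excluded runs have total probability at most $3\varepsilon L$. We always have $Z\le3L$ and $Y\ge\gamma\Phi/M$, so these runs add at most $9\varepsilon L^2=9\kappa^2$ to the bound in expectation.

Each planner's variable is decided before the batches of later sites arrive. By Lemma 6, the truth assignment therefore comes from a randomized strategy for the formula, and the clause coins are independent of it. Replacing the coin probabilities by their nominal values changes $\mathbb E\Phi$ by $O^*(\kappa^{1/2})$. Hence $\mathbb E\Phi\ge\rho\,\mathrm{val}-O^*(\kappa^{1/2})$, and

$$\mathbb EZ\le\mathbb EY-\frac{\gamma\rho}M\,\mathrm{val}+O^*(\kappa^{1/4}).\tag{6}$$

**Lower bound.** Take an optimal strategy for the formula and the online placement from Lemma 3(b). A prompt policy can follow this placement, because each coin is known before the open steps of its site.

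At each site, the policy pulls each live batch arm once, then the job placed there if there is one, and then distinct fillers of that site. It leaves an open step idle only when these fillers run out. That happens on at most $\max(D-F,0)$ steps of a coin site, and never at an ordinary site.

By Lemma 3(b) and Lemma 6, the expected number of tolls is at most

$$\rho\,\mathrm{val}+\binom M2\rho^2+O^*(\kappa^{1/2})\le\rho\big(\mathrm{val}+\tfrac14\big)+O^*(\kappa^{1/2}).$$

Lemmas 6 and 7 then give

$$\mathbb EZ\ge\mathbb EY-\frac{\gamma\rho}M\big(\mathrm{val}+\tfrac14\big)-O^*(\kappa^{1/4}).\tag{7}$$

**The gap.** The number $\gamma\rho/M$ is at least a fixed inverse polynomial in $n$. Choose $c_0$ so large that both error terms in (6) and (7) are at most $\gamma\rho/(20M)$, and that $\mu=\sigma\gamma\rho/M$ is at least $7\kappa^4$. Put $A_0=R_0+\Gamma+\sigma\mathbb EY$, a rational number computable in polynomial time. Then

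$$
\begin{aligned}
\mathrm{val}\le B\ &\Longrightarrow\ \mathrm{OPT}\ge A_0-\mu(B+0.3),\\
\mathrm{val}\ge B+\tfrac12\ &\Longrightarrow\ \mathrm{OPT}\le A_0-\mu(B+0.45).
\end{aligned}
$$

The two thresholds differ by $0.15\mu\ge L^{-4}$. With Lemma 2, this proves the case $k=1$.

**Larger budgets.** For fixed $k>1$, let $J$ be the least positive multiple of $k$ with $\lambda^{k\binom{J/k}2}\le\pi$, and let each intake last $J/k$ steps. Add $k-1$ blockers at every step $t<L$ outside the intakes.

Inequality (1) again forces promptness, now with $k$ batch arms pulled per intake step. Lemma 6 holds with $k$ arms for each waiting time. Each open step still leaves exactly one pull free. The rest of the proof is unchanged, with constants depending on $k$. ∎

## 5 Consequences for planning algorithms

The algorithms of [1] precompute index values and then apply a cheap rule at each step. Our lower bound extends to this type of planning, however long the precomputation takes. Call a policy *succinct* if it is given by a polynomial-size, possibly randomized, circuit from histories to actions. A policy that ranks arms using tables of polynomial total size is succinct.

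**Corollary 1.** *Fix $k\ge1$ and $\nu>0$. Consider S-RMABs with horizon $T$ whose arms are all copies of $\mathcal P_L$ for some $L\le T$.*

*(a) There is no fully polynomial-time approximation scheme for $\mathrm{OPT}$ unless P = PSPACE.*

*(b) No randomized polynomial-time planner always earns at least $\mathrm{OPT}-T^{1-\nu}$ in expectation, unless BPP = PSPACE.*

*(c) If every such instance has a succinct policy that earns at least $\mathrm{OPT}-T^{1-\nu}$ in expectation, then PSPACE equals the Merlin–Arthur class MA.*

*Proof.* (a) The instances of Theorem 2 have $\mathrm{OPT}\le kL^2$. A relative error of $L^{-6}/(3k)$ would resolve their gap.

(b, c) Place polynomially many copies of a hard calendar one after another, so that the horizon satisfies $T^\nu\ge3L^5$. The copies share no steps or arms, so their optimal values add. The gap becomes $(T/L)L^{-4}\ge3T^{1-\nu}$.

On a yes-instance, the assumed policy exceeds the lower threshold by at least $2T^{1-\nu}$. On a no-instance, no policy exceeds it. Rewards are polynomially bounded, so polynomially many simulations distinguish these cases with high probability.

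For (b), simulate the planner. For (c), Merlin sends the circuit and Arthur simulates it, treating infeasible actions as passive. ∎

## 6 Conclusion

Planning in streaming bandits is PSPACE-complete even when all arms share their dynamics and their known initial state. For the same arms, a common departure time makes the myopic policy optimal. Homogeneity and threshold optimality therefore do not suffice to turn the fast heuristics of [1] into efficient exact algorithms, unless P = PSPACE.

These are worst-case results. Our instances use slowly mixing arms with long, unequal lifetimes, and their gap is inverse polynomial. They do not conflict with the good empirical performance reported in [1], and they do not rule out a polynomial-time approximation for each fixed relative accuracy. We leave that question open, together with the case in which all arms have the same lifetime.

## References

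[1] A. Mate, A. Biswas, C. Siebenbrunner, S. Ghosh, M. Tambe. Efficient algorithms for finite horizon and streaming restless multi-armed bandit problems. *AAMAS*, 2022. arXiv:2103.04730.

[2] A. Mate, J. A. Killian, H. Xu, A. Perrault, M. Tambe. Collapsing bandits and their application to public health interventions. *NeurIPS*, 2020.

[3] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

[4] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.* 24(2), 1999.

[5] S. Guha, K. Munagala, P. Shi. Approximation algorithms for restless bandit problems. *J. ACM* 58(1), 2010.

[6] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Inf. Theory* 55(9), 2009.

[7] F. Iannello, O. Simeone, U. Spagnolini. On the optimal scheduling of independent, symmetric and time-sensitive tasks. arXiv:1112.1229.

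[8] G. Zayas-Cabán, S. Jasin, G. Wang. An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Adv. Appl. Probab.* 51(3), 2019.

[9] A. Ghosh, D. Nagaraj, M. Jain, M. Tambe. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.

[10] N. Master, C. W. Chan, N. Bambos. Myopic policies for non-preemptive scheduling of jobs with decaying value. arXiv:1606.04136.

[11] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021. arXiv:2102.10261.

[12] C. H. Papadimitriou. Games against nature. *J. Comput. Syst. Sci.* 31(2), 1985.

[13] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26(2), 1997.

[14] A. Shamir. IP = PSPACE. *J. ACM* 39(4), 1992.

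[15] S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
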